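# Overlap acts as relatedness: smooth games at any selection strength on well-connected hypergraphs with large groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Population structure usually stops helping cooperation when groups become large. Group mutual comparison, in which a player picks a successful group and copies a random member, appears to be an exception, but it has been analysed only for linear public goods games under weak selection. Here we determine its effect on every game with finitely many strategies and smooth payoffs, at any fixed selection strength, as the smallest group size $g$ tends to infinity. The hypergraph may be weighted and heterogeneous, provided that its relaxation time, its heterogeneity and the logarithm of its size are at most a small power of $g$. We prove that strategy frequencies follow a replicator equation, with Wright–Fisher noise when groups are few. In this equation each player counts its own fitness plus a fraction $\kappa$ of its total effect on others. The coefficient $\kappa$ is an explicit measure of hyperedge overlap, does not depend on the game, and need not decay with group size. For two strategies we also obtain sharp fixation probabilities, when selection has a uniform sign or the effective population size is at most $g^{1.01}$. Under four rules based on individual success, by contrast, the large-group limit is the well-mixed dynamics.

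## Introduction

Network reciprocity is well understood under weak selection [1,2], and recent work has carried the theory from graphs to hypergraphs [3–6]. For nonlinear games, exact coalescent methods require linear systems whose size grows exponentially with the group size [3,4], while closed forms rely on approximation or on homogeneous structure [5,6]. Replicator and diffusion limits are known for games on graphs, again as the selection intensity tends to zero [7–9].

Wang et al. [10] compared five updating rules for the linear public goods game (PGG) through a weak-selection mean-field calculation. They found that group mutual comparison (GMC) has by far the lowest threshold for cooperation, and that overlaps between groups lower it further. Later analyses of this rule also concern the linear game under weak selection [11,12]. This leaves open what the rule selects for in general, and whether its advantage survives nonlinear payoffs and strong selection. Here we answer both questions for large groups.

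The population is a connected hypergraph with $N$ vertices and hyperedge set $\mathcal E$. Hyperedge $e$ has order $g_e\ge2$ and weight $w_e>0$. Vertex $i$ has hyperdegree $k_i=\sum_{e\ni i}w_e$, and we put $p_{ie}=w_e/k_i$ for $e\ni i$. There are $n$ strategies, and the strategy of $i$ is recorded as a coordinate unit vector $x_i\in\mathbb R^n$. The composition of $e$ is $y_e=g_e^{-1}\sum_{i\in e}x_i$.

A player using strategy $a$ in a group of composition $y$ earns $U_a(y)$. If $i$ uses $a$, its fitness is
$$F_i=\varphi\Big(\sum_{e\ni i}p_{ie}U_a(y_e)\Big).$$
We assume that each $U_a$ is $C^2$ near the simplex, and that $\varphi$ is $C^2$ and positive on an interval containing all payoffs. These functions stay fixed as groups grow. Examples are $\varphi(f)=1+\delta f$ whenever this is positive, and $\varphi(f)=e^{\delta f}$ for any $\delta$.

Each vertex updates at rate one. Under GMC, vertex $i$ selects $e\ni i$ with probability proportional to $w_e\bar F_e$, where $\bar F_e$ is the mean fitness in $e$, and copies a uniformly chosen member of $e\setminus\{i\}$. The other four rules of [10] use individual success:

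- **Death-birth (HDB):** select $e$ in proportion to $w_e\bar F_{e\setminus i}$, then copy $j\in e\setminus\{i\}$ in proportion to $F_j$.
- **Imitation (HIM):** do the same with $i$ included at both stages.
- **Group inner comparison (GIC):** select $e$ with probability $p_{ie}$, then copy $j\in e$ in proportion to $F_j$.
- **Pair comparison (HPC):** select $e$ with probability $p_{ie}$ and a uniform $j\in e\setminus\{i\}$, then copy $j$ with probability $F_j/(F_i+F_j)$.

Our objective is a closed description of the GMC process. The answer takes the form of Hamilton's inclusive fitness [13], with overlap in the place of relatedness. Selection among groups is a classical route to cooperation [14–16], but those models use disjoint groups. Here groups share members and become almost identical in composition, and selection acts entirely on their small random differences.

## Results

### Random walks and the overlap coefficient

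We use the two random walks of [10], with and without self-loops:
$$P_{ij}=\sum_{e\ni i,j}\frac{p_{ie}}{g_e},\qquad Q_{ij}=\mathbf 1_{i\ne j}\sum_{e\ni i,j}\frac{p_{ie}}{g_e-1}.$$
Both are reversible with respect to $\pi_i=k_i/\sum_jk_j$. The eigenvalues of $P$ lie in $[0,1]$, and we write $\gamma$ for its spectral gap. Put
$$g=\min_e g_e,\qquad \langle g\rangle=\frac{\sum_ew_eg_e}{\sum_ew_e},\qquad \tilde N=\frac1{\sum_i\pi_i^2},$$
$$\alpha=\sum_i\pi_i(P_{ii}-\pi_i)=\frac1{\langle g\rangle}-\frac1{\tilde N},\qquad \beta=\sum_i\pi_i\big((P^2)_{ii}-\pi_i\big)=\theta^{(0,2)}-\frac1{\tilde N},$$
where $\theta^{(0,2)}=\sum_i\pi_i(P^2)_{ii}$. The spectral theorem gives $0\le\beta\le\alpha$. The hypergraph will enter the limit only through two numbers in $[0,1]$:
$$\kappa=\beta/\alpha,\qquad \sigma=\langle g\rangle/\tilde N .$$
We call $\kappa$ the *overlap coefficient*, and set $\kappa=0$ if $\alpha=0$.

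A sequence of hypergraphs is a *large-group sequence* if $g\to\infty$ and, eventually,
$$\Lambda:=\max\Big\{\log(N|\mathcal E|),\ \frac1\gamma,\ \frac{k_{\max}}{k_{\min}},\ \frac{\langle g\rangle}{g}\Big\}\le g^{c_0}.\tag{1}$$
Here $c_0>0$ is a small absolute constant, fixed in Methods. No regularity or tree-like structure is required.

For example, replacing every vertex of any fixed connected hypergraph by $m\to\infty$ copies gives a large-group sequence and leaves $\kappa$ and $\sigma$ unchanged. Another example has $m\to\infty$ groups and one individual for each set of $k$ groups, with $k\ge2$ fixed. There $\sigma\to0$ and $\kappa\to1/k$.

### A replicator equation for any smooth game

For $u$ in the simplex define
$$G_a(u)=\varphi(U_a(u)),\qquad W(u)=\sum_au_aG_a(u),\qquad B_a(u)=\sum_{a'}u_{a'}\,\partial_aG_{a'}(u).$$
Thus $G_a$ is the fitness of strategy $a$ in a well-mixed population, $W$ is the mean fitness, and $B_a$ is the total marginal effect of an $a$-player on the fitness of others. Let $\Sigma(u)=\operatorname{diag}(u)-uu^{\mathsf T}$.

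The population frequency is $u=\sum_i\pi_ix_i$. A state is *synchronized* if $\max_e|y_e-u|\le g^{-0.45}$. A single mutant gives such a state. By Hoeffding's inequality, so do independent, identically distributed strategies, with probability tending to one.

To measure the robustness of GMC, we let each update use HDB with probability $\nu=\lambda/\langle g\rangle$ and GMC otherwise. The constant $\lambda\ge0$ is fixed, and $\lambda=0$ is pure GMC.

**Theorem 1.** *Consider a large-group sequence along which $\kappa$ and $\sigma$ converge, and denote their limits by the same letters. Suppose that the initial state is synchronized with probability tending to one, and that $u(0)\to z_0$ in probability. Then $u(\langle g\rangle t)$ converges in law, on bounded time intervals, to the solution of*
$$dz=\Sigma(z)\,\frac{(1-\sigma)\big(G(z)+\kappa B(z)\big)+\lambda G(z)}{W(z)}\,dt+\sqrt{2\sigma\Sigma(z)}\,d\mathbf w_t,\qquad z(0)=z_0,\tag{2}$$
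*where $\mathbf w$ is a standard Brownian motion. On the same intervals, $\max_e|y_e-u|\to0$ uniformly in probability.*

For pure GMC with many groups ($\lambda=\sigma=0$), equation (2) becomes
$$\dot z_a=\frac{z_a\,(H_a-z\cdot H)}{W},\qquad H=G+\kappa B=(1-\kappa)\,G+\kappa\nabla W.\tag{3}$$
Evolution is therefore a convex combination of ordinary replicator dynamics, with weight $1-\kappa$, and gradient ascent of mean fitness, with weight $\kappa$. If $U(y)=Ay$ and fitness is linear, (3) is a time change of the replicator equation for the matrix $A+\kappa A^{\mathsf T}$. On graphs, in contrast, the Ohtsuki–Nowak transformation adds an antisymmetric matrix to $A$ [7].

### Conditions for the emergence of cooperation

Now let there be two strategies, C and D, and let $u$ denote the frequency of C. Write $\rho_{\rm C}$ and $\rho_{\rm D}$ for the fixation probabilities of a single uniformly placed mutant. Define
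$$s(u)=\frac{(\alpha+\nu)(G_{\rm C}-G_{\rm D})+\beta(B_{\rm C}-B_{\rm D})}{W},\qquad I=\int_0^1\exp\Big(-\tilde N\int_0^zs(u)\,du\Big)dz .$$
The next result has the form of Kimura's formula [17]. It does not follow from Theorem 1, because a single mutant has vanishing frequency.

**Theorem 2.** *Along a large-group sequence, suppose that either*

*(i) $\tilde N\le g^{1.01}$, or*

*(ii) $\langle g\rangle s(u)\ge c$ for all $u\in[0,1]$ and some fixed $c>0$.*

*Then*
$$\rho_{\rm C}=\frac{1+o(1)}{N\,I}.\tag{4}$$
*In case (ii), $\rho_{\rm C}>1/N>\rho_{\rm D}$ for all large $g$. If in addition $\sigma\to0$, then $\rho_{\rm C}=(1+o(1))\tilde Ns(0)/N$ and $N\rho_{\rm D}\to0$. The same statements hold with C and D exchanged.*

We give three consequences for pure GMC, assuming that $\kappa$ and $1-\sigma$ have positive limits.

**Public goods with linear fitness.** Let $U_{\rm D}=R(u)$, $U_{\rm C}=R(u)-1$ and $\varphi(f)=1+\delta f$. Then $s=\alpha\delta(\kappa R'(u)-1)/W$, which is Hamilton's rule for the marginal return $R'$. For the linear PGG, $R(u)=ru$, the critical enhancement factor is asymptotically
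$$r^*=\frac1\kappa=\frac{\tilde N/\langle g\rangle-1}{\tilde N\theta^{(0,2)}-1}.$$
This is the mean-field formula of [10]. It is therefore correct along every such sequence, for every $\delta\in(0,1)$.

**Public goods with exponential fitness.** For $R(u)=ru$ and $\varphi(f)=e^{\delta f}$,
$$\frac{s(u)}{\alpha}=\kappa\delta r-\frac{1-e^{-\delta}}{1-(1-e^{-\delta})u}.$$
The weak-selection threshold splits in two. Defection is favoured if $\kappa r<(1-e^{-\delta})/\delta$, and cooperation is favoured if $\kappa r>(e^\delta-1)/\delta$. Between these values, (3) has a stable mixed equilibrium at $u=1/(1-e^{-\delta})-1/(\kappa\delta r)$.

**Equilibrium selection.** Since $B_{\rm C}-B_{\rm D}=W'-(G_{\rm C}-G_{\rm D})$, case (i) gives, for any two-strategy game,
$$\log\frac{\rho_{\rm C}}{\rho_{\rm D}}=\tilde N\alpha\left[(1-\kappa)\int_0^1\frac{G_{\rm C}-G_{\rm D}}{W}\,du+\kappa\log\frac{W(1)}{W(0)}\right]+o(1).$$
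The first term is a risk-dominance criterion and the second is payoff dominance. Overlap sets their relative weight.

### Overlaps between hyperedges determine relatedness

Consider an unweighted hypergraph in which all hyperedges have order $g$, with mean hyperdegree $\langle k\rangle$. If $m_{ij}$ hyperedges contain both $i$ and $j$, then $P_{ij}=m_{ij}/(gk_i)$ and $\sum_im_{ij}^2=\sum_{e,e'\ni j}|e\cap e'|$. When $\sigma\to0$ we have $\kappa=g\theta^{(0,2)}+o(1)$, and hence
$$\kappa=\frac1{\langle k\rangle}+\frac1{N\langle k\rangle}\sum_j\frac1{k_j}\sum_{\substack{e,e'\ni j\\ e\ne e'}}\frac{|e\cap e'|}{g}+o(1).\tag{5}$$
If distinct groups share $o(g)$ members, then $\kappa=1/\langle k\rangle+o(1)$. For the linear PGG with linear fitness, the condition for cooperation is then $r>\langle k\rangle$, whatever the group size. Larger intersections increase $\kappa$.

On a $k$-regular hypergraph, (5) reads $\kappa=1/k+(1-1/k)C_{\rm ol}+o(1)$, where $C_{\rm ol}=\sum_{e\ne e'}|e\cap e'|^2/(Nk(k-1)g)$ is the overlap index of [10]. At fixed $k$, overlap thus raises the weight that selection gives to effects on others, in every smooth game.

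### Comparison between updating rules

No such coefficient appears under the other four rules.

**Proposition 3.** *Suppose that $g\to\infty$, that $\log|\mathcal E|=o(g)$, and that $\max_e|y_e(0)-z_0|\to0$. Then $\max_e|y_e(t)-z(t)|\to0$ in probability, uniformly on bounded time intervals, where $z(0)=z_0$ and*
$$\dot z_a=z_a\Big(\frac{G_a}W-1\Big)\quad\text{(HDB, HIM, GIC)},\qquad \dot z_a=z_a\sum_{a'}z_{a'}\frac{G_a-G_{a'}}{G_a+G_{a'}}\quad\text{(HPC)}.$$

These are the well-mixed equations, and they act $\langle g\rangle$ times faster than (3). Theorem 1 describes the crossover between the two behaviours. When $\sigma=0$, using HDB in a fraction $\lambda/\langle g\rangle$ of updates lowers the effective relatedness from $\kappa$ to $\kappa/(1+\lambda)$.

## Conclusion

On hypergraphs with large groups that satisfy (1), imitation of successful groups makes a population evolve as if each player internalized a fraction $\kappa$ of its effect on others. One structural coefficient governs all smooth games and all fixed selection strengths, and the GMC threshold of [10] is its reciprocal. The mechanism is slow, and it is diluted by individual bias of order $1/\langle g\rangle$. Our results are asymptotic. They do not cover small groups, discontinuous payoffs, or hypergraphs whose bottlenecks violate (1).

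## Methods

The proof separates the fast fluctuations of groups from the slow motion of $u$, as in [18], and uses perturbed test functions [19]. Lemma 2 is a dynamical counterpart of the remeeting-time identity of [2]. Two points need care. Fitness is not close to constant, so a cubic correlation between a player's strategy and the composition of its groups is not small pointwise. Also, errors must vanish near fixation, so that a single mutant can be followed.

### Notation and basic facts

Throughout, $g$ is large. Both $A\lesssim A'$ and $A=O(A')$ mean $|A|\le C\Lambda^{C_0}A'$, where $C_0$ is absolute and $C$ depends only on $U$, $\varphi$ and $\lambda$. Only finitely many such factors occur. We fix $c_0\le0.01$ so small that each of them is at most $g^{0.01}$ for large $g$. Set
$$\varepsilon=g^{-0.2},\qquad \eta_*=g^{-0.45},\qquad\text{so that }\ \eta_*/\varepsilon\le\varepsilon .$$

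For a vertex function $f$, let $\bar f_e$ be its mean over $e$. Put $\mu_e=w_eg_e/\sum_ik_i$. Then $\pi_ip_{ie}=\mu_e/g_e$ for $i\in e$, which gives
$$\sum_i\pi_if_i(Pf')_i=\sum_e\mu_e\bar f_e\bar f'_e .\tag{6}$$
For a state $x$ define
$$\xi_i=x_i-u,\quad \eta=\max_e|\bar\xi_e|,\quad D=\sum_e\mu_e|\bar\xi_e|^2,\quad h=1-|u|^2,\quad \Omega=D+\frac hg .$$
We have $\sum_i\pi_i\xi_i\xi_i^{\mathsf T}=\Sigma(u)$, $\sum_i\pi_i|\xi_i|\le2h$, $|(P\xi)_i|\le\eta$ and $D\le2\eta h$. Also $h\ge\pi_{\min}$ unless all players agree. All entries of $P$, $P^2$ and $\pi$ are at most $1/g$. Since $((Q-P)x)_i=\sum_ep_{ie}(\bar\xi_e-\xi_i)/(g_e-1)$,
$$|((Q-P)x)_i|\lesssim\frac1g,\qquad \sum_i\pi_i|((Q-P)x)_i|\lesssim\frac hg .\tag{7}$$

The Dirichlet form of $P$ is $\sum_e\mu_e\operatorname{Var}_e(f)$. That of $Q$ has the extra factors $g_e/(g_e-1)$, so its gap is at least $\gamma$. Let $\tau=\gamma^{-1}\log(g/\pi_{\min})\lesssim1$. The continuous-time kernels $p_t$ of both walks then satisfy
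$$|p_t(i,j)/\pi_j-1|\le1/g\qquad(t\ge\tau).\tag{8}$$

In the *neutral process*, $i$ copies $j$ at rate $Q_{ij}$. Let $L_0$ be its generator and $\mathsf T_t$ its semigroup. Tracing ancestry shows that $X_j(t)$ is the initial strategy at the endpoint of a $Q$-walk from $j$. Hence $u$ is a martingale and $\mathsf T_th\le h$. Likewise, two copies driven by the same copying events satisfy
$$\mathbb E\,d(X_t,X'_t)=d(x,x'),\qquad d(x,x'):=\sum_i\pi_i\mathbf 1_{x_i\ne x_i'}.\tag{9}$$

Let $L$ be the generator with selection, and write $Lx_i=((Q-I)x)_i+b_i$. Then $Lu=b:=\sum_i\pi_ib_i$. If $x^{i\to a}$ is the state in which $i$ has switched to $a$, then
$$(L-L_0)\Phi(x)=\sum_{i,a}b_{i,a}(x)\big[\Phi(x^{i\to a})-\Phi(x)\big].\tag{10}$$
For vertex weights $\omega$ put
$$\Gamma[\omega]=\sum_{i,j}\pi_i\omega_iQ_{ij}(x_j-x_i)(x_j-x_i)^{\mathsf T}.$$
This matrix is $O(\|\omega\|_\infty h)$, and its Lipschitz constant with respect to $d$ is $O(\|\omega\|_\infty)$.

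We also use Freedman's inequality in continuous time [20]. A real martingale started at zero, with jumps at most $j_0$ and predictable variation at most $V$, ever reaches absolute value $\varrho$ with probability at most $2\exp[-\varrho^2/(2V+2\varrho j_0)]$.

### The instantaneous effect of selection

Let $J_{aa'}=\partial_{a'}G_a$, so that $B=J^{\mathsf T}u$. The functions $G,B,W,J$ are evaluated at $u$. For $m=1,2$ define
$$K_m=\sum_j\pi_j\big(P^m(I-P)\xi\big)_j\,\xi_j^{\mathsf T},\qquad Y=\sum_j\pi_j\big(P(I-P)\xi\big)_j\;\xi_j^{\mathsf T}J(P\xi)_j .$$
The matrices $K_m$ are symmetric. By (6) and the spectral theorem, $K_m$ and $Y$ are $O(D)$.

**Lemma 1.** *For all states $x,x'$:*

*(a) $|b_i|\lesssim\eta^2+1/g$ and $\sum_i\pi_i|b_i|\lesssim\Omega$.*

*(b) $|b(x)-b(x')|\lesssim(\eta(x)+\eta(x')+1/g)\,d(x,x')$.*

*(c) $b=W^{-1}\big[(K_1+\tfrac\nu2\Gamma[1])G+K_2B+Y\big]+O\big((\eta+1/g)\Omega\big)$.*

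*Proof.* First take $\nu=0$. Put $D_j=\sum_ep_{je}|\bar\xi_e|^2$, so that $\sum_j\pi_jD_j=D$. Taylor's theorem gives
$$F_j=W+\chi_j+O(D_j),\qquad \chi_j=G\cdot\xi_j+B\cdot(P\xi)_j+\xi_j^{\mathsf T}J(P\xi)_j .$$
Let $\Delta_e=\bar F_e-W$ and $\Delta^{(i)}=\sum_ep_{ie}\Delta_e$. Then $|\Delta_e|\lesssim|\bar\xi_e|+g_e^{-1}\sum_{j\in e}\sqrt{D_j}$. Consequently $|\Delta_e|\lesssim\eta$ and $\sum_e\mu_e\Delta_e^2\lesssim D$.

Vertex $i$ selects $e$ with probability $p^*_{ie}=p_{ie}\bar F_e/(W+\Delta^{(i)})$, and the denominator is bounded below. Since $\sum_e(p^*_{ie}-p_{ie})=0$,
$$b_i=\sum_e(p^*_{ie}-p_{ie})(y_{e\setminus i}-u)=\sum_ep_{ie}\frac{\Delta_e-\Delta^{(i)}}{W+\Delta^{(i)}}\Big(\bar\xi_e+\frac{\bar\xi_e-\xi_i}{g_e-1}\Big).$$
Part (a) follows, using Cauchy–Schwarz for the sum.

For (c), drop the term containing $g_e-1$, replace the denominator by $W$, and replace $\Delta_e$ by $\bar\chi_e$. The total error in $b$ is $O(\eta\Omega)$. By (6), what remains is
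$$\frac1W\Big[\sum_e\mu_e\bar\chi_e\bar\xi_e-\sum_i\pi_i(P\chi)_i(P\xi)_i\Big]=\frac1W\sum_j\pi_j\chi_j\big(P(I-P)\xi\big)_j=\frac{K_1G+K_2B+Y}W .$$

For (b), mark quantities at $x'$ with primes:
$$b_i-b_i'=\sum_e(p^*_{ie}-p^{*\prime}_{ie})(y_{e\setminus i}-u)+\sum_e(p^{*\prime}_{ie}-p_{ie})(y_{e\setminus i}-y'_{e\setminus i}).$$
We have $\sum_j\pi_j|F_j-F_j'|\lesssim d$, and hence $\sum_{i,e}\pi_i|p^*_{ie}-p^{*\prime}_{ie}|\lesssim d$. Also $\sum_{i,e}\pi_ip_{ie}|y_{e\setminus i}-y'_{e\setminus i}|\lesssim d$. Combining these with $|y_{e\setminus i}-u|\lesssim\eta+1/g$ and $|p^{*\prime}_{ie}-p_{ie}|\lesssim\eta'p_{ie}$ proves (b).

For $\nu>0$, the term above is multiplied by $1-\nu$, and HDB adds
$$\nu\sum_jQ_{ij}\Big(\frac{F_j}{(QF)_i}-1\Big)\xi_j$$
to $b_i$. This addition is $O(1/g)$, and the $\pi$-mean of its norm is $O(h/g)$. Its contribution to $b$ has Lipschitz constant $O(1/g)$. Since $F_j=W+G\cdot\xi_j+O(\eta)$ and $(QF)_i=W+O(\eta+1/g)$, that contribution is $\nu\Sigma(u)G/W+O((\eta+1/g)h/g)$. Finally, expanding the product gives $\Gamma[1]=2\Sigma(u)+O((\eta+1/g)h)$. ∎

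### Groups remain synchronized

Put $S_m=\sum_i\pi_i(P^m\xi)_i\xi_i^{\mathsf T}$ and $\omega_{m,i}=(P^m)_{ii}-\pi_i\in[0,1/g]$. Then $S_m=O(D)$ and $\operatorname{tr}S_1=D$.

**Lemma 2.** *For $m=1,2$ and all states,*
$$L_0S_m=-2K_m+\Gamma[\omega_m]+O(\eta h/g),\tag{11}$$
$$\mathsf T_t\Omega\lesssim e^{-\gamma t}D+h/g.\tag{12}$$
*A switch at $i$ changes $D$ by $O(\pi_i(\eta+1/g))$. If $\eta\le3\eta_*$, then*
$$LD\le-\gamma D+O(h/g).\tag{13}$$

*Proof.* We have $S_m=\sum_{i,j}\pi_i((P^m)_{ij}-\pi_j)\,x_jx_i^{\mathsf T}$, with symmetric coefficients. If $x_i$ changes by a vector $\mathbf a$, then $S_m$ changes by
$$\pi_i\big[(P^m\xi)_i\mathbf a^{\mathsf T}+\mathbf a(P^m\xi)_i^{\mathsf T}+\omega_{m,i}\mathbf a\mathbf a^{\mathsf T}\big].$$
This bounds the jumps of $D$. Summing over neutral switches and using (7) gives (11).

The spectral gap gives $\operatorname{tr}K_1\ge\gamma D$, so $L_0D\le-2\gamma D+O(h/g)$. With $\mathsf T_th\le h$, this yields (12). By (10) and Lemma 1(a), $(L-L_0)D=O((\eta+1/g)\Omega)$, and (13) follows. ∎

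**Lemma 3.** *Let $\eta_*\le\eta_0\le20\eta_*$ and $\eta(x)\le\eta_0$. With or without selection, and for every $T$,*
$$\mathbb P_x\Big(\sup_{t\le T}\eta(X_t)>3\eta_0\Big)\le(1+T)\exp(-g^{0.08}).$$

*Proof.* Write $dX=((P-I)X+\mathbf r)\,dt+dM$, where $M$ is a martingale. By (7) and Lemma 1(a), $|\mathbf r_i|\lesssim\eta^2+1/g$.

Consider the row vector $\ell_e(t)=(\mathbf 1_e/g_e-\pi)e^{t(P-I)}$. Its entries are at most $1/g$ in absolute value. Its $\ell^1$ norm is at most $2$, and at most $1/g$ when $t=\tau$. Also $|\ell_e(t)x|\le\eta(x)$, because $\ell_e(t)x$ is a convex combination of the vectors $\bar\xi_{e'}$. With $t_0=\max(t-\tau,0)$, variation of constants gives
$$\bar\xi_e(t)=\ell_e(t-t_0)X_{t_0}+\int_{t_0}^t\ell_e(t-t')\,\mathbf r\,dt'+\int_{t_0}^t\ell_e(t-t')\,dM_{t'} .$$
The first term has norm at most $\eta_0$. For fixed $t$, the last term is the terminal value of a martingale with jumps $O(1/g)$ and predictable variation $O(\tau/g)$. Its norm therefore exceeds $\eta_0/2$ with probability at most $2n\exp(-g^{0.09})$.

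Take a union bound over all $e$ and all grid times $t\le T$ that are multiples of $1/N$. Also exclude the event that some grid interval contains more than $\sqrt g$ updates. Each such count is Poisson with mean one. The total excluded probability is at most $(1+T)\exp(-g^{0.08})$.

On the remaining event, suppose that $\eta\le3\eta_0$ up to a grid time $t$. The middle term is then $O(\eta_0^2+1/g)\le\eta_0/2$, so $\eta(X_t)\le2\eta_0$. An update changes $\eta$ by at most $2/g$, so $\eta\le3\eta_0$ up to the next grid time. Induction completes the proof. ∎

### Averaging over neutral fluctuations

For an observable $\Phi$, define its neutral time average $\mathcal A\Phi=\varepsilon\int_0^{1/\varepsilon}\mathsf T_t\Phi\,dt$. Put
$$v(u)=\Sigma(u)\big[(\alpha+\nu)G+\beta B\big]/W.$$

**Lemma 4.** *If $\eta(x)\le3\eta_*$, then*
$$\mathcal A\Gamma[\omega]=2\Big(\sum_i\pi_i\omega_i\Big)\Sigma(u)+O(\varepsilon\|\omega\|_\infty h),\tag{14}$$
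$$\mathcal Ab=v(u)+O(\varepsilon\Omega).\tag{15}$$

*Proof.* Both sides vanish when all players agree, so assume $h\ge\pi_{\min}$. Run the neutral process from $x$. Unless an argument is shown, $u$, $h$ and $\Omega$ refer to $x$.

By Lemma 3 and Freedman's inequality,
$$\eta(X_t)\le9\eta_*\quad\text{and}\quad|u(X_t)-u|\le\varepsilon\qquad\text{for all }t\le1/\varepsilon,\tag{16}$$
except with probability at most $\exp(-g^{0.07})$. This is smaller than any fixed power of $\pi_{\min}/g$, so the exceptional event is absorbed in every error term below. Put $\zeta_i(t)=X_i(t)-u$. On (16), $|(Q\zeta)_i|\lesssim\varepsilon$.

*Step 1: the noise term.* Expand $\Gamma[\omega](X_t)$ in terms of $\zeta$. The terms $\zeta_i(Q\zeta)_i^{\mathsf T}$ and their transposes contribute $O(\varepsilon\|\omega\|_\infty h)$ in expectation, because $\mathbb E\sum_i\pi_i|\zeta_i(t)|\le2h$. For $t\ge\tau$, (8) gives $\mathbb E\,\zeta_j\zeta_j^{\mathsf T}=\Sigma(u)+O(h/g)$ for every $j$. Times $t<\tau$ contribute $O(\varepsilon\tau\|\omega\|_\infty h)$ to the average. This proves (14).

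*Step 2: the quadratic terms.* By Dynkin's formula and (12),
$$\mathcal AL_0S_m=\varepsilon(\mathsf T_{1/\varepsilon}S_m-S_m)=O(\varepsilon\Omega).$$
Equations (11) and (14) now give
$$\mathcal AK_1=\alpha\Sigma(u)+O(\varepsilon\Omega),\qquad \mathcal AK_2=\beta\Sigma(u)+O(\varepsilon\Omega).\tag{17}$$

*Step 3: freezing the coefficients.* Apply Lemma 1(c) at $X_t$. On (16), we may evaluate $G,B,W,J$ at the initial frequency $u$, and replace the factor $\xi_j^{\mathsf T}$ in $Y$ by $\zeta_j^{\mathsf T}$. The error is $O(\varepsilon\Omega(X_t))$, whose expectation is $O(\varepsilon\Omega)$.

By (14) and (17), the terms other than $Y$ average to $v(u)+O(\varepsilon\Omega)$. It remains to show that $\sum_j\pi_j\zeta_jZ_j$ averages to $O(\varepsilon\Omega)$, where $Z_j$ is the product of a fixed coordinate of $(P\xi)_j$ and a fixed coordinate of $(P(I-P)\xi)_j$. Note that $\sum_j\pi_j|Z_j|\le D$.

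*Step 4: the cubic term.* Apply Dynkin's formula to $t'\mapsto e^{t'-t}\zeta_j(t')\,(\mathsf T_{t-t'}Z_j)(X_{t'})$ on $[0,t]$. Since $L_0\zeta_j=(Q\zeta)_j-\zeta_j$, we obtain
$$\mathbb E[\zeta_j(t)Z_j(X_t)]=e^{-t}\zeta_j(0)\,\mathbb EZ_j(X_t)+\int_0^te^{t'-t}\Big(\mathbb E\big[(Q\zeta)_j(t')Z_j(X_t)\big]+\mathbb E\,\Xi_j(t')\Big)dt',$$
where
$$\Xi_j(t')=\sum_lQ_{jl}\big(X_l(t')-X_j(t')\big)\Big[\mathsf T_{t-t'}Z_j(X_{t'}^{j\leftarrow l})-\mathsf T_{t-t'}Z_j(X_{t'})\Big]$$
and $X^{j\leftarrow l}$ is the state after $j$ copies $l$.

To bound the square bracket, couple two neutral processes started from these two states. When $\eta(X_{t'})\le9\eta_*$, Lemma 3 keeps both within $\eta\le30\eta_*$, up to a negligible probability. Their values of $Z_j$ then differ by $O(\eta_*/g)$ times the number of vertices at which they disagree. By (9), that number has mean at most $\pi_j/\pi_{\min}\lesssim1$. Thus the bracket is $O(\eta_*/g)$, and $\sum_j\pi_j\mathbb E|\Xi_j|\lesssim\eta_*h/g$. Therefore
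$$\Big|\sum_j\pi_j\mathbb E[\zeta_j(t)Z_j(X_t)]\Big|\lesssim(e^{-t}+\varepsilon)\,\mathsf T_tD+\frac{\varepsilon h}g\lesssim(e^{-t}+\varepsilon)\,\Omega .$$
The average over $[0,1/\varepsilon]$ is $O(\varepsilon\Omega)$, which proves (15). ∎

### Transfer to the process with selection

Call $\Phi$ *admissible* if $|\Phi|\lesssim\Omega$ everywhere, and $|\Phi(x)-\Phi(x')|\lesssim\eta_*d(x,x')$ whenever both states have $\eta\le12\eta_*$. By Lemma 1, $b$ is admissible. So is $\Gamma[\omega]$ when $\|\omega\|_\infty\lesssim1/g$. The same holds for the product of such a $\Gamma[\omega]$ with a function of $u$ whose size and Lipschitz constant are $O(1)$. Define the corrector
$$\Phi^\sharp=\int_0^{1/\varepsilon}(1-\varepsilon t)\,\mathsf T_t\Phi\,dt .$$

**Lemma 5.** *Let $\Phi$ be admissible. If $\eta\le4\eta_*$, then $|\Phi^\sharp|\lesssim\varepsilon h$. If $\eta\le3\eta_*$, then a switch at $i$ changes $\Phi^\sharp$ by $O(\varepsilon\pi_i)$, and*
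$$L\Phi^\sharp=\mathcal A\Phi-\Phi+O(\varepsilon\Omega).\tag{18}$$

*Proof.* By (12) and $D\le2\eta h$, we have $|\Phi^\sharp|\lesssim D+h/(\varepsilon g)\lesssim\varepsilon h$.

Couple neutral processes started from $x$ and $x^{i\to a}$. Lemma 3 and (9) give $|\mathsf T_t\Phi(x^{i\to a})-\mathsf T_t\Phi(x)|\lesssim\eta_*\pi_i$ for $t\le1/\varepsilon$. Integration bounds the jumps of $\Phi^\sharp$ by $O(\eta_*\pi_i/\varepsilon)=O(\varepsilon\pi_i)$.

Integration by parts gives $L_0\Phi^\sharp=\mathcal A\Phi-\Phi$. Finally, (10) and Lemma 1(a) give $(L-L_0)\Phi^\sharp=O(\varepsilon\Omega)$. ∎

From now on, $T_*$ denotes the first time at which $\eta>3\eta_*$ in the process with selection. At that time $\eta\le4\eta_*$.

### Proof of Theorem 1

Fix $T$. By Lemma 3, $\mathbb P(T_*\le\langle g\rangle T)\to0$. This proves the last assertion of the theorem and allows us to stop at $T'=\min(T_*,\langle g\rangle T)$. By (13),
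$$\mathbb E\int_0^{T'}\Omega(X_t)\,dt\lesssim1+T .$$

Let $\Phi$ be admissible. By Lemma 5, the martingale part of $\Phi^\sharp(X_t)$ has predictable variation $O(\varepsilon^2\langle g\rangle T/\tilde N)=o(1)$ at time $T'$. Also $\Phi^\sharp=o(1)$ up to that time. Hence (18) and Doob's inequality show that
$$\sup_{t\le T'}\Big|\int_0^t(\Phi-\mathcal A\Phi)(X_{t'})\,dt'\Big|\to0\quad\text{in probability}.$$

The process $u$ has drift $b$. By Lemma 1(a), its martingale part $\mathcal M$ has covariation rate $\Gamma[\pi]+O(\Omega/g)$. Take $\Phi=b$ and $\Phi=\Gamma[\pi]$, and apply Lemma 4. Uniformly for $t\le T'$, in probability,
$$u(t)=u(0)+\int_0^tv(u)\,dt'+\mathcal M_t+o(1),\qquad \langle\mathcal M\rangle_t=\frac2{\tilde N}\int_0^t\Sigma(u)\,dt'+o(1).$$
The jumps of $u$ are at most $2/g$. Moreover $\langle g\rangle\alpha=1-\sigma$, $\beta=\kappa\alpha$ and $\langle g\rangle\nu=\lambda$. After time is rescaled by $\langle g\rangle$, the coefficients therefore converge uniformly to those of (2).

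These estimates give tightness, and Taylor's formula shows that every limit point solves the martingale problem for (2), as in [21, Theorem 7.4.1]. When $\sigma=0$, (2) is an ordinary differential equation with Lipschitz coefficients. When $\sigma>0$, we use the fact that the Wright–Fisher martingale problem is well posed for any Lipschitz drift that does not point out of the simplex [21, Theorem 8.2.8]. In both cases the limit is unique. ∎

### Proof of Theorem 2

Now $u$ and $b$ denote C-coordinates, and $h=2u(1-u)$. The C-coordinate of $v$ is $u(1-u)s(u)$. Let $q$ be the CC-entry of $\Gamma[\pi]$. Since $\pi_{\max}\lesssim\pi_{\min}\le1/\tilde N$, we have $q\lesssim h/\tilde N$.

*Step 1: comparison martingales.* Let $\iota\in\{+1,-1\}$. Let $\vartheta\in C^1[0,1]$ satisfy
$$|\vartheta|+|\vartheta'|\lesssim\tilde N/g,\qquad \iota\,(s-\vartheta/\tilde N)\ge g^{-1.1}.\tag{19}$$
Define
$$\psi(z)=\int_0^z\exp\Big(-\int_0^{z'}\vartheta\Big)dz',\qquad \Phi=b-\tfrac12\vartheta(u)q,\qquad \hat u=u+\Phi^\sharp-\iota g^{-0.15}D .$$
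The observable $\Phi$ is admissible. Use Lemma 4, and freeze $\vartheta$ by means of (16). This gives
$$\mathcal A\Phi=u(1-u)(s-\vartheta/\tilde N)+O(\varepsilon\Omega).$$
Up to and including time $T_*$, we have $\hat u=u+O(\varepsilon h)$. In particular $\hat u\in[0,1]$, and $\hat u=u$ at fixation.

Before $T_*$, a switch at $i$ changes $\hat u$ by $\Delta=\pm\pi_i(1+O(\varepsilon))$. Since $|\vartheta\Delta|\lesssim1/g$,
$$\psi(\hat u+\Delta)-\psi(\hat u)=\psi'(\hat u)\Big[\Delta-\tfrac12\vartheta(\hat u)\Delta^2+O\big((\tilde N/g)^2|\Delta|^3\big)\Big].$$
By Lemma 1(a) and $\Omega\lesssim\varepsilon h$, the sum of $\Delta^2$ weighted by the switching rates is $q+O(\varepsilon h/\tilde N)$. The corresponding sum of $|\Delta|^3$ is $O(h/\tilde N^2)$. Also $\vartheta(\hat u)=\vartheta(u)+O(\varepsilon\tilde N/g)$. With (18), we obtain
$$\frac{L\psi(\hat u)}{\psi'(\hat u)}=L\hat u-\tfrac12\vartheta(u)q+O(\varepsilon h/g)=\mathcal A\Phi-\iota g^{-0.15}LD+O(\varepsilon\Omega).$$
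Multiply by $\iota$ and use (13) and (19). The right side is then at least
$$\tfrac12g^{-1.1}h+g^{-0.15}\gamma D-O(g^{-1.15}h)-O\big(g^{-0.2}(D+h/g)\big).$$
Hence, before $T_*$,
$$\iota\,L\psi(\hat u)\ge\tfrac14\,g^{-1.1}\,h\,\psi'(\hat u).\tag{20}$$
Write $\psi_\iota$ and $\hat u_\iota$ for the choice $\vartheta=\tilde N(s-\iota g^{-1.1})$.

*Step 2: fixation occurs before synchronization is lost.* Start from a synchronized state, and let $T_f$ be the fixation time. Before $T_f$ we have $h\ge\pi_{\min}$.

In case (i), $|\log\psi_+'|\le g^{0.02}$. Then (20) and optional stopping give $\mathbb E\min(T_f,T_*)\le\exp(g^{0.03})$. In case (ii), the choice $\vartheta=0$, $\iota=+1$ satisfies (19) and gives the same bound. Markov's inequality and Lemma 3, both at time $\exp(g^{0.07})$, now yield
$$\mathbb P(T_*<T_f)\le\exp(-g^{0.06}).$$

*Step 3: fixation probabilities.* Stop the submartingale $\psi_+(\hat u_+)$ and the supermartingale $\psi_-(\hat u_-)$ at $\min(T_f,T_*)$. For every synchronized state $x$,
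$$\frac{\psi_+(\hat u_+(x))}{\psi_+(1)}-e^{-g^{0.06}}\le\mathbb P_x(\text{C fixes})\le\frac{\psi_-(\hat u_-(x))}{\psi_-(1)}+e^{-g^{0.06}}.\tag{21}$$
For a single cooperator at $i$, both numerators are $(1+o(1))\pi_i$, uniformly in $i$. Their averages over $i$ are therefore $(1+o(1))/N$.

It remains to compare $\psi_\pm(1)$ with $I$. In case (i), the exponents differ by at most $\tilde Ng^{-1.1}\le g^{-0.09}$, so $\psi_\pm(1)=(1+o(1))I$. The same argument applies in case (ii) along subsequences on which $\sigma$ is bounded below.

Along subsequences with $\sigma\to0$, substitute $z=\sigma z'$. The functions $\langle g\rangle s$ are bounded, uniformly Lipschitz and at least $c$, and $\langle g\rangle g^{-1.1}\to0$. Dominated convergence shows that $\psi_\pm(1)$ and $I$ all equal $(1+o(1))/(\tilde Ns(0))$.

In both cases $1/(NI)\ge\exp(-g^{0.03})$, so the additive errors in (21) are negligible. This proves (4) and its stated simplification.

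Finally, in case (ii), $I\le\int_0^1e^{-cz}dz<1$, so $\rho_{\rm C}>1/N$ for large $g$. The bound of Step 2 also holds from a single defector. The upper bound in (21), with the strategies exchanged, then gives
$$N\rho_{\rm D}\le(1+o(1))\Big(\int_0^1e^{cz/(2\sigma)}\,dz\Big)^{-1}+o(1).$$
This is less than one for large $g$, and it tends to zero if $\sigma\to0$. ∎

### Proof of Proposition 3

In this proof the implied constants depend only on $U$ and $\varphi$. Let $\varrho(t)=\max_e|y_e(t)-z(t)|$. Every fitness equals $G(z)\cdot x_j+O(\varrho)$. Every group, with or without one of its members, has composition $z+O(\varrho+1/g)$.

Up to an error $O(\varrho+1/g)$, a player therefore switches from $a'$ to $a$ at rate $z_aG_a/W$ under HDB, HIM and GIC, and at rate $z_aG_a/(G_a+G_{a'})$ under HPC. Let $\mathsf R(z)$ be the transposed generator with these rates. The stated equations are $\dot z=\mathsf R(z)z$, and the drift of $y_e$ is $\mathsf R(z)y_e+O(\varrho+1/g)$.

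On $[0,T]$, the martingale part of $y_e$ has jumps $O(1/g)$ and predictable variation $O(T/g)$. Since $\log|\mathcal E|=o(g)$, Freedman's inequality and a union bound show that these martingales tend to zero in probability, uniformly in $e$ and $t$. Gronwall's inequality then gives $\sup_{t\le T}\varrho(t)\to0$ in probability. ∎
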